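# One-way edges in unweighted k-nearest neighbor graphs: what the graph forces about the density

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unweighted k-nearest neighbor graph on a sample from a density $p$ on $\mathbb R^d$ is reproduced by many dissimilarity functions, and each of them yields its own kNN density estimate. We ask what these estimates have in common. For $d\ge3$ there is a phase transition at $k=n^{4/(3d+4)}$. Below it, every positive continuous function is the limit of such estimates. Above it, every limit is nondecreasing along every path on which $p$ has positive slope. For unimodal $p$, the graph then forces the level sets and their order, and nothing else. On the line the transition is at $k=n^{2/3}$. The proofs show that unreciprocated edges form long paths exactly above these thresholds.

## 1 Introduction

**The question.** Let $G_n$ be the directed, unweighted kNN graph of $n$ independent points with density $p$. Von Luxburg and Alamgir (2013) proposed to estimate $p$ from the adjacency matrix of $G_n$. Their construction relies on knowing that the neighbors were selected by Euclidean distance. Suppose we only know that they were selected by *some* symmetric dissimilarity. Each dissimilarity that reproduces $G_n$ comes with a kNN density estimate. Which features of $p$ do all these estimates share?

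**Why does it matter?** Neighbor lists are often available without the similarity function that produced them. A conclusion shared by all explanations of the lists does not depend on a model for that function. If no conclusion is shared, then every statement about dense and sparse regions rests on such a model.

**Where is the difficulty?** If $x$ lists $y$ but $y$ does not list $x$, then $y$ has the smaller kNN radius under every explanation. To compare distant regions, we need a long path of such *one-way edges*. The radius has to decrease at every step, so noise cannot be averaged out. But for $k\ll n^{2/(d+2)}$, the noise in the radius is much larger than its systematic change along an edge.

**The answer.** A path can survive by following a level set of the noise. A heuristic count gives the exponent. Suppose a step may reduce the radius only by a factor $1-\varepsilon$. It has to end in a thin shell that holds about $k\varepsilon$ points. Radii have relative fluctuations $k^{-1/2}$, so each of these points has a suitable radius with probability about $\varepsilon\sqrt k$. Steps should therefore exist when $\varepsilon\gg k^{-3/4}$. Crossing the support takes $(n/k)^{1/d}$ steps, which is affordable when $k\gg n^{4/(3d+4)}$.

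We prove that this is the true threshold for all $d\ge3$ (Theorem 8). For $d=1$ the count is misleading, and the threshold is $n^{2/3}$. For $d=2$ we only confine the transition to the range from $n^{2/5}$ to $n^{1/2}$.

**Earlier work.** The Euclidean guarantees of von Luxburg and Alamgir (2013), Terada and von Luxburg (2014) and Hashimoto et al. (2015) require $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. Arias-Castro (2017) uses additional distance comparisons and $k\gg\sqrt{n\log n}$. For $d\ge3$ we obtain the order of the density at polynomially smaller $k$, by comparisons that are valid for every symmetric dissimilarity. Baron and Darling (2019) show that complete neighbor rankings come from a metric exactly when the comparisons they imply are acyclic. Our observation about one-way edges is an elementary relative of this fact. One-way paths are special descending chains, which Häggström and Meester (1996) and Daley and Last (2005) control by first moments, as we do in Section 4.

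## 2 Notation and assumptions

**Space and density.** The support $\mathcal X\subset\mathbb R^d$ is compact, with interior $\mathcal X^\circ$. Each of its points is the apex of a solid cone of fixed aperture and height contained in $\mathcal X$. The density $p$ is positive on $\mathcal X$ and is the restriction of a $C^1$ function. An *ascending path* is a $C^1$ path $\gamma$ in $\mathcal X^\circ$ with $(p\circ\gamma)'>0$ everywhere.

**Graph.** Throughout, $k=\lfloor n^\alpha\rfloor$ with $0<\alpha<1$ fixed. The set of the $k$ Euclidean nearest neighbors of a sample point $x$ is $\mathrm{Out}(x)$. Let $N(z,a)$ be the number of sample points in the closed ball $B(z,a)$, whose boundary is $S(z,a)$. Put
$$r(z)=\min\{a:N(z,a)\ge k+1\},\qquad h=\Big(\frac{k}{n\eta_d}\Big)^{1/d},\qquad \rho(z)=h\,p(z)^{-1/d},$$
where $\eta_d$ is the volume of the unit ball. Note that $hk^\beta$ tends to $0$ if $\alpha<1/(1+d\beta)$, and to $\infty$ if $\alpha>1/(1+d\beta)$.

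An edge $(x,y)$ is *one-way* if $(y,x)$ is not an edge. Equivalently, $r(y)<|x-y|\le r(x)$. A directed path of such edges is a *one-way path*. We say that one-way paths are *short* if their largest Euclidean diameter tends to $0$ almost surely. We say that $x\in\mathcal X^\circ$ is *linked* to $y\in\mathcal X^\circ$ if almost surely, for all large $n$, some one-way path starts within $Ch\log^2n$ of $x$ and ends within $Ch\log^2n$ of $y$. Here and below, $c$ and $C$ are positive constants independent of $n$.

**Explanations.** A dissimilarity $\delta$ is a positive symmetric function on pairs of distinct sample points. It *explains* $G_n$ if $\delta(x,y)<\delta(x,z)$ whenever $y\in\mathrm{Out}(x)$ and $z\notin\mathrm{Out}(x)\cup\{x\}$. Its kNN radius and density estimate are
$$r_\delta(x)=\max_{y\in\mathrm{Out}(x)}\delta(x,y),\qquad \hat p_\delta(x)=\frac{k}{n\eta_d\,r_\delta(x)^d}.$$
A one-way edge $(x,y)$ satisfies $r_\delta(y)<\delta(x,y)\le r_\delta(x)$. Therefore
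$$\hat p_\delta\text{ increases along every one-way path, for every explanation }\delta. \tag{1}$$
A continuous function $q:\mathcal X\to(0,\infty)$ is *admissible* if almost surely there are explanations $\delta_n$ of $G_n$ such that $\hat p_{\delta_n}-q\to0$, uniformly over the sample points in each compact subset of $\mathcal X^\circ$.

**Concentration.** In the probabilistic arguments we replace the sample by a Poisson process of intensity $np$. Conditioning on having $n$ points multiplies failure probabilities by $O(\sqrt n)$. A bound $O(n^{-2})$ thus yields an almost sure statement for the original sample. We write *w.o.p.* (with overwhelming probability) if the failure probability decays faster than every power of $n$.

By Bernstein's inequality, a sum of a bounded function over the process, or a sum of independent bounded variables, is w.o.p. within $\sqrt v\log n+\log^2n$ of its mean, where $v$ is its variance. This holds simultaneously for polynomially many sums. It extends to all balls and shells by *rounding* their parameters to multiples of $n^{-2}$, which w.o.p. changes all counts by $O(\log^2n)$.

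In particular, w.o.p. $ch\le r\le Ch$ on $\mathcal X$. For $a\asymp h$ and $z$ at distance at least $Ch$ from $\partial\mathcal X$, the symmetry of the ball gives
$$\mathbb EN(z,a)=k\,(a/h)^d\,\big(p(z)+o(h)\big). \tag{2}$$
Hence w.o.p., uniformly over such $z$,
$$r(z)=\rho(z)\big(1+o(h)+O(k^{-1/2}\log n)\big). \tag{3}$$

## 3 Warmup: dense graphs and the line

When the trend of the radius dominates its noise, a greedy construction works.

**Proposition 1 (Dense graphs)** *Let $d\ge1$ and $\alpha>2/(d+2)$. If an ascending path $\gamma$ leads from $x$ to $y$, then $x$ is linked to $y$.*

*Proof.* By (3), $r=\rho+o(h^2)$ near $\gamma$. Fix a small $\varepsilon>0$, and let $z$ be a sample point within $\varepsilon h$ of $\gamma(\tau)$. If $|z-y|\le r(z)$, stop. Otherwise take $\tau'>\tau$ with $|\gamma(\tau')-z|=r(z)$. Then $\tau'-\tau\ge ch$, so $\rho(\gamma(\tau'))\le\rho(\gamma(\tau))-c_0h^2$, with $c_0>0$ independent of $\varepsilon$.

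The set
$$\{z':\ |z'-\gamma(\tau')|\le\varepsilon h,\ \ r(z)-\varepsilon h^2<|z'-z|\le r(z)\}$$
has volume of order $h^{d+1}$. Since $nh^{d+1}\asymp kh\gg\sqrt k$, w.o.p. every set of this shape near $\gamma$ contains a sample point $z'$. For small $\varepsilon$,
$$r(z')\le r(z)-(c_0-C\varepsilon-o(1))h^2<|z'-z|,$$
so $(z,z')$ is one-way. Start at $\tau=0$ and iterate. ∎

On the line a path has too little choice to do better.

**Proposition 2 (The line)** *If $d=1$ and $\alpha<2/3$, then one-way paths are short.*

*Proof.* Put $m=\lceil\log^2n\rceil$, and note that $mh\sqrt k\to0$. The support is a finite union of intervals. Suppose a one-way path has diameter at least $Cmh$, with $C$ large. Then it has a vertex $x_0$ such that, with $a=\rho(x_0)$, the interval $B(x_0,8ma)$ lies in $\mathcal X$ and the path later leaves $B(x_0,7ma)$.

Until it leaves, its edge lengths decrease and, by (3), equal $a+O(hk^{-1/2}\log n)$. Let $j$ count the steps to the right minus the steps to the left after $x_0$. Because the lengths are monotone, summation by parts shows that the position is
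$$x_0+ja+O(mhk^{-1/2}\log n)$$
as long as $|j|$ has not exceeded $6m$. So $j$ reaches $6m$ or $-6m$, say the former.

Let $z_j$ be the vertex at which the count first equals $j$, and put $N_j=N(x_0+ja,a)$. The interval $B(z_j,r(z_j))$ contains $k+1$ points. It differs from $B(x_0+ja,a)$ by intervals whose counts fluctuate by $o(\sqrt k)$. With (2) we get
$$k-N_j=k\,(r(z_j)-a)/a+o(\sqrt k).$$
Since $r(z_j)$ decreases, $N_{6i+3}\ge N_{6i}-o(\sqrt k)$ for $0\le i<m$. For deterministic $x_0$ these $m$ events are independent, and each has probability $1/2+o(1)$. A union bound over rounded $x_0$ shows that w.o.p. no such path exists. ∎

## 4 Short paths below the threshold

Let $d\ge2$. We first bound the probability that several overlapping balls all contain about $k$ points.

**Lemma 3 (Joint anti-concentration)** *Fix $m$. Let $a\asymp h$ and $w\ge n^c$, and let $x_0,\dots,x_m\in\mathcal X$ be distinct deterministic points. Put $\Delta_i=\min\{1,\min_{j<i}|x_i-x_j|/a\}$. Then*
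$$\mathbb P\big(|N(x_i,a)-k|\le w\text{ for all }i\big)\le C_m\prod_{i=1}^m\frac{w}{\sqrt{k\Delta_i}}.$$

*Proof.* Fix $i\ge1$ and rescale so that $x_i=0$ and $a=1$. Consider points $su$ with $|u|=1$ and $|s-1|\le\kappa\Delta_i$, where $\kappa$ is small. For $j<i$, the ball $B(x_j,1)$ contains none of them if $|x_j|>3$. Otherwise it contains $su$ exactly when
$$\Big\langle u,\frac{x_j}{|x_j|}\Big\rangle\ \ge\ \frac{s^2-1+|x_j|^2}{2s|x_j|}=\frac{|x_j|}2+O(\kappa).$$
So outside a set of directions of measure $O(m\sqrt\kappa)$, membership in the earlier balls does not depend on $s$.

Choose $\kappa$ small in terms of $m$. By the pigeonhole principle, the cone at $x_i$ contains a set $U$ of directions, of measure at least $c_m$, such that
$$D=\{su:\ u\in U,\ |s-1|\le\kappa\Delta_i\}$$
lies inside or outside each earlier ball.

Condition on the process outside $D$ and on the number $T$ of points in $D$. This determines $N(x_j,a)$ for $j<i$. The count $N(x_i,a)$ is a known number plus a binomial variable with $T$ trials and success probability in $[c,1-c]$. It lies in $[k-w,k+w]$ with probability at most $Cw/\sqrt{1+T}$.

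We have $\mathbb ET\ge c_mk\Delta_i$. If $k\Delta_i\ge w^2$, then w.o.p. $T\ge\mathbb ET/2$, which gives the $i$-th factor. If $k\Delta_i<w^2$, that factor exceeds $1$ and there is nothing to prove. Induction on $i$ finishes the proof. The exceptional probabilities are absorbed because the product is at least $k^{-m/2}$. ∎

**Theorem 4 (Length of one-way paths)** *Let $d\ge2$ and $3/4<\beta<1$. Almost surely, for all large $n$, every one-way path has at most $Ck^\beta$ edges. In particular, one-way paths are short if $\alpha<4/(3d+4)$.*

*Proof.* Put $t=hk^{-\beta}$. We show that, for a suitable constant $m$, the radius drops by at least $t$ along any $m$ consecutive edges.

Suppose that $x_0,\dots,x_m$ is a one-way path with $r(x_0)-r(x_m)<t$. Then for one of $O(k^\beta)$ values $a\in t\mathbb Z$ with $a\asymp h$, all radii $r(x_i)$ and all lengths $|x_i-x_{i-1}|$ lie in $(a,a+2t]$. W.o.p. every shell with these radii contains at most $Ck^{1-\beta}$ points. Hence $|N(x_i,a)-k|\le Ck^{1-\beta}$ for all $i$.

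We count such tuples with the Mecke formula and Lemma 3. Adding the $m+1$ points to the process changes each count by at most $m+1$, so we can take $w=Ck^{1-\beta}$. Integrate over $x_m,\dots,x_1$ in this order. The point $x_i$ ranges over a shell around $x_{i-1}$ whose intensity mass is $O(k^{1-\beta})$. The average of $\Delta_i^{-1/2}$ over this shell is at most $C_m$, because for $d\ge2$ the average of $|u-v|^{-1/2}$ over unit vectors $u$ is bounded uniformly in $v$. The expected number of tuples is thus at most
$$C_m\,k^\beta\,n\,\big(k^{1-\beta}\cdot k^{1/2-\beta}\big)^m .$$
Since $\beta>3/4$, this is $O(n^{-2})$ for large $m$.

All radii are at most $Ch$, so a one-way path has $O(k^\beta)$ edges and diameter $O(hk^\beta)$. If $\alpha<4/(3d+4)$, this diameter tends to $0$ for $\beta$ close to $3/4$. ∎

## 5 Long paths above the threshold

In this section $d\ge3$ and $4/(3d+4)<\alpha\le2/(d+2)$. Fix $\beta\in(1/2,3/4)$ with $hk^\beta\to\infty$. Then
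$$t:=hk^{-\beta}=o(h^2),\qquad h\sqrt k\le C. \tag{4}$$
We first show that a step of cost $O(t)$ is available wherever $N(\cdot,a)-k$ changes sign on the sphere around the current point. We then find a route along which such sign changes occur everywhere.

### 5.1 A single step

We use two classical inequalities. Let $\phi$ be the standard normal density.

- *Local limit theorem* (see Pitman, 1997). A sum $S$ of independent Bernoulli variables with variance $\sigma^2$ satisfies $|\sigma\,\mathbb P(S=m)-\phi((m-\mathbb ES)/\sigma)|\le C/\sigma$ for all integers $m$.
- *Kolmogorov–Rogozin inequality* (Rogozin, 1961). Independent integer variables $Y_j$ satisfy $\max_m\mathbb P(\sum_j Y_j=m)\le C\big(\sum_j(1-\max_m\mathbb P(Y_j=m))\big)^{-1/2}$.

**Lemma 5 (A sign change provides a step)** *Let $M=\lceil\log^3n\rceil$. Let $x$ lie in a fixed compact subset of $\mathcal X^\circ$, let $a\asymp h$, and take $M$ arcs on $S(x,a)$ at mutual distance at least $h/\log^4n$. The following holds w.o.p., uniformly in these deterministic data. If on every arc $N(\cdot,a)-k$ takes a value above $\sqrt k/\log n$ and a value below $-\sqrt k/\log n$, then some sample point $y$ within $h/\log n$ of the arcs satisfies*
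$$a-t<r(y)\le a,\qquad a+t\le|y-x|\le a+2t .$$

*Proof.* Put $w=c_1k^{1-\beta}$, with $c_1$ so small that w.o.p. every shell near $x$ with radii $a-t$ and $a$ contains at least $w$ points. The condition on $r(y)$ then follows from $N(y,a)\in I:=(k,k+w]$. Let
$$\theta=k^{-\varepsilon},\qquad\theta'=\theta/\log^2n,\qquad K=\lfloor k^{1-\beta}\theta^d\rfloor,\qquad \pi=w/\sqrt{k\theta}.$$
Since $1/2<\beta<3/4$, we can fix $\varepsilon>0$ so small that $\pi\to0$, $K\pi\to\infty$ and $t=o(\theta'h)$. We reveal the process in stages, so that each arc provides an independent trial.

*Stage 1: counts in cubes.* Partition space into cubes of side $\theta h$ and reveal the number of points in each. W.o.p. all these numbers near $x$ are of order $k\theta^d$. Given them, the points are independent, and each has a density comparable to the uniform one on its cube.

Let $\bar N(z)$ be the conditional mean of $N(z,a)$. It is Lipschitz in $z$ with constant $O(k/h)$. The cubes that meet $S(z,a)$ hold $O(k\theta)$ points, so w.o.p.
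$$|N(z,a)-\bar N(z)|\le C\sqrt{k\theta}\,\log n$$
on all arcs. Under the hypothesis of the lemma, the $i$-th arc therefore contains a point $z_i$ with $\bar N(z_i)=k$. We choose $z_i$ as a function of the counts.

For fixed $y,z$, the difference $\bar N(y)-\bar N(z)$ is a sum of a bounded function over the process. Its mean is $O(k|y-z|)$. Its variance is at most that of $N(y,a)-N(z,a)$, which is $O(k|y-z|/h)$. By (4) and rounding, w.o.p.
$$|\bar N(y)-k|\le C\sqrt{k\theta}\qquad\text{whenever }|y-z_i|\le\theta'h. \tag{5}$$
From now on we fix counts of order $k\theta^d$ for which the $z_i$ exist and (5) holds. It suffices to find $y$ w.o.p. given these counts.

*Stage 2: shared cubes.* Let $\mathcal Q_i$ be the family of cubes within $\theta h$ of $S(z_i,a)$. Its size is of order $\theta^{1-d}$. Call a cube *shared* if it belongs to two families or lies within $\theta h$ of some $z_j$. By the separation of the arcs, only a fraction $O(\theta\log^4n)$ of $S(z_i,a)$ lies within $C\theta h$ of another given sphere $S(z_j,a)$. So at most a fraction $\theta^{1/2}$ of $\mathcal Q_i$ is shared.

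Reveal all points in shared cubes. For $|y-z_i|\le\theta'h$, this changes the conditional mean of $N(y,a)$ by a centered sum of $O(k\theta^{3/2})$ independent indicators. Hence w.o.p. (5) remains true for the new conditional mean.

The set $\{y:|y-z_i|\le\theta'h,\ a+t\le|y-x|\le a+2t\}$ is a thin, almost flat disc, and it has now been revealed. Cut its middle part by parallel hyperplanes into $2K$ strips of width $\theta'h/(2K)$. Each strip has expected count of order $k^{1-\beta}\theta'^{\,d-1}/K\ge\theta^{-1/2}$, so w.o.p. each contains a sample point. Taking one point from every second strip gives *candidates* $y_1,\dots,y_K$ with
$$|y_l-y_{l'}|\ge c\,\theta'h\,|l-l'|/K. \tag{6}$$

*Stage 3: independent trials.* Let $Z_i$ be the number of candidates near $z_i$ with $N(y_l,a)\in I$. Given what has been revealed, $Z_i$ depends only on the points in the unshared cubes of $\mathcal Q_i$. So the $Z_i$ are conditionally independent.

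Let $y$ be a candidate. For small $c$, at least half of $S(y,a)$ is at distance at least $c\theta h$ from all faces of the cubes. Hence at least $c\theta^{1-d}$ unshared cubes are *well cut*, meaning that they have a fixed fraction of their volume on each side of $S(y,a)$. The conditional variance of $N(y,a)$ is thus of order $k\theta$. By (5) and the local limit theorem,
$$\mathbb P(N(y,a)\in I)\asymp\pi,\qquad\text{so}\qquad\mathbb EZ_i\asymp K\pi.$$

Let $y'$ be a second candidate near $z_i$, and put $\Delta=|y-y'|/h\le2\theta'$. The symmetric difference $D$ of $B(y,a)$ and $B(y',a)$ has volume at least $ch^d\Delta$. It fills at most a fraction $C\Delta/\theta=o(1)$ of any cube. Shared cubes therefore hold a negligible part of $D$, and the expected number of unrevealed points in $D$ is at least $ck\Delta$. By the Kolmogorov–Rogozin inequality,
$$\mathbb P\big(|N(y,a)-N(y',a)|\le w\big)\le Cw/\sqrt{k\Delta}.$$
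Now reveal the points in $D$, which determines this difference. W.o.p. at least half of the points in well cut cubes remain hidden. Each of them falls into $B(y,a)$ independently, with probability in $[c,1-c]$. So $N(y,a)\in I$ still has probability at most $C\pi$. Altogether,
$$\mathbb P\big(N(y,a)\in I,\ N(y',a)\in I\big)\le C\pi^2\sqrt{\theta/\Delta}.$$

Summing with (6) gives $\mathbb EZ_i^2\le\mathbb EZ_i+C(K\pi)^2\log n$. Hence $\mathbb P(Z_i>0)\ge c/\log n$, and all $M$ trials fail with probability at most $e^{-c\log^2n}$. ∎

### 5.2 Sign changes percolate

The fluctuations of the counts are described by the continuous Gaussian field
$$W(z)=\eta_d^{-1/2}\,\xi(B(z,1)),$$
where $\xi$ is white noise on $\mathbb R^d$. We look for a route in a plane and use a third dimension to detect sign changes.

Identify $\mathbb R^2$ with the span of the coordinate vectors $e_1,e_2$. Let $b>0$ be small with $1/b$ an integer, and put $\lambda=b^{3/4}$. A point $\zeta\in\mathbb R^2$ is *mixed* for a function $F$ on $\mathbb R^d$ if there are $v_+,v_-\in[0,b]$ with
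$$F>\lambda\ \text{ on }B(\zeta+v_+e_3,10b^2),\qquad F<-\lambda\ \text{ on }B(\zeta+v_-e_3,10b^2).$$
Call $F$ *good* if the annulus $[-2L,2L]^2\setminus(-L,L)^2$ contains a circuit of mixed points around the origin.

We need two results from percolation theory.

- *RSW theorem* (Köhler-Schindler and Tassion, 2023, Theorem 1). For each aspect ratio there is an increasing homeomorphism $\psi$ of $[0,1]$ with the following property. For every positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries, and at every scale, $\mathbb P(\text{long crossing})\ge\psi(\mathbb P(\text{short crossing}))$.
- *OSSS inequality* (O'Donnell et al., 2005). Suppose a randomized algorithm determines an event $E$ of finitely many independent variables, and queries each of them with probability at most $\varrho$. Then $\mathbb P(E)(1-\mathbb P(E))\le\varrho\sum_i\mathrm{Inf}_i$, where $\mathrm{Inf}_i$ is the probability that resampling variable $i$ changes the outcome.

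Step 3 below follows the argument by which Muirhead and Vanneuville (2020) treat smooth Gaussian fields and their thickened zero sets. We give it in full because our field is rough and changes with $L$.

**Lemma 6 (Circuits of mixed points)** *There is an integer $A=A(d)$ such that, with $L=b^{-A}$, the probability that $W/2$ is good tends to $1$ as $b\to0$.*

*Proof.* We choose $A$ in Step 3. Fix an integer $J>8A+16$ and define
$$W_j(\zeta)=W\big(\zeta+(jb/J)e_3\big),\qquad\bar W=\frac1J\sum_{j=1}^JW_j.$$

*Step 1: continuity.* We have $\mathrm{Var}(W(z)-W(z'))\le C|z-z'|$. By Gaussian chaining and a union bound, with probability tending to $1$,
$$|W(z)-W(z')|\le b^{7/8}=o(\lambda)\quad\text{for all }z,z'\in[-4L,4L]^d\text{ with }|z-z'|\le10b^2. \tag{7}$$

*Step 2: points with $|\bar W|<\lambda$ are mixed.* The ball that defines $W_j(\zeta)$ has a part of volume at least $cb/J$ outside the balls with smaller index. The conditional variance of $W_j(\zeta)$ given its predecessors is therefore at least $cb/J$. Hence
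$$\mathbb P\big(\max_j|W_j(\zeta)|\le5J\lambda\big)\le C_J\,b^{J/4}.$$
Take a union bound over the $O(b^{-2A-4})$ points of a grid of mesh $b^2$, and use (7). With probability tending to $1$, we get $\max_j|W_j|>4J\lambda$ throughout $[-2L,2L]^2$.

Suppose that $|\bar W(\zeta)|<\lambda$. If all $W_j(\zeta)$ were at most $3\lambda$, they would all exceed $-4J\lambda$, a contradiction. So one of them exceeds $3\lambda$, and likewise one is below $-3\lambda$. By (7), $\zeta$ is mixed for $W/2$.

*Step 3: the set $\{\bar W>-\lambda\}$ crosses rectangles.* Let $R$ be one of the four $4L\times L$ rectangles that make up the annulus, say a horizontal one. Partition $\mathbb R^d$ into grid cubes $Q$ of side $b^2/2$, and let $g_Q=\xi(Q)/\sqrt{\mathrm{vol}\,Q}$. The conditional mean of $\bar W$ given these independent standard normal variables is
$$\tilde W(\zeta)=\sum_Qc_Q(\zeta)g_Q,\qquad c_Q\ge0,\qquad\sum_Qc_Q(\zeta)=C_d\,b^{-d}.$$
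Moreover, $\mathrm{Var}(\bar W(\zeta)-\tilde W(\zeta))\le Cb^2$. Call an edge of $b^2\mathbb Z^2$ *$s$-open* if $\tilde W>-s$ at its midpoint. Let $\chi(s)$ be the probability of an $s$-open lengthwise crossing of $R$.

At $s=0$ this percolation is invariant under the lattice symmetries. It is positively associated because $c_Q\ge0$. It is self-dual by the symmetry $g\mapsto-g$, and regions at distance more than $3$ are independent. Self-duality and the RSW theorem give $\chi(0)\ge c$. They also give open circuits in dyadic annuli with probability at least $c$. Using every second annulus, a closed dual path from a disc of radius $3$ to distance $\ell\ge1$ has probability at most $C\ell^{-\kappa}$. The constants $c$, $C$ and $\kappa\in(0,1)$ do not depend on $b$ or $J$. The last bound holds for all $s\ge0$ by monotonicity.

To decide whether $R$ is crossed, pick a horizontal line of the dual lattice in $R$ uniformly at random, and explore the closed dual clusters in $R$ that touch it. This queries each $g_Q$ with probability at most $CL^{-\kappa}$.

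Given the other variables, the crossing occurs when $g_Q$ exceeds a threshold $\tau_Q\in[-\infty,\infty]$. The Gaussian tail bound gives $\mathrm{Inf}_Q\le C\,\mathbb E\phi(\tau_Q)$. Shifting all $g_Q$ by the same amount shows that $\sum_Q\mathbb E\phi(\tau_Q)=C_db^{-d}\chi'(s)$. The OSSS inequality now yields
$$\chi'(s)\ge c\,b^dL^\kappa\,\chi(s)(1-\chi(s)),\qquad s\ge0.$$
Choose $A$ with $\kappa A>d+1$. Integration gives $\chi(\lambda/2)\to1$. With probability tending to $1$, we also have $|\bar W-\tilde W|\le b^{7/8}$ at all edge midpoints in $R$. By (7), the lattice crossing then lies in $\{\bar W>-\lambda\}$.

*Step 4: duality.* By symmetry, $\{\bar W<\lambda\}$ also crosses $R$ lengthwise with probability tending to $1$. Then neither $\{\bar W\le-\lambda\}$ nor $\{\bar W\ge\lambda\}$ connects the long sides within $R$. These closed sets are disjoint, so their union does not connect them either. By planar duality, the open set $\{|\bar W|<\lambda\}$ contains a lengthwise crossing. The crossings of the four rectangles contain a circuit, and its points are mixed by Step 2. ∎

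### 5.3 Assembling the path

**Theorem 7 (Long one-way paths)** *Let $d\ge3$ and $\alpha>4/(3d+4)$. If an ascending path leads from $x$ to $y$, then $x$ is linked to $y$.*

*Proof.* By Proposition 1 we may assume $\alpha\le2/(d+2)$. Fix $\varepsilon_0>0$ with $3(2\varepsilon_0)^{1/50}\le1/2$. Fix $b$ so small that the probability in Lemma 6 exceeds $1-\varepsilon_0$ and that $C_0b\le\lambda/4$. The constant $C_0$ appears in Step 4 and depends only on $p$ and $d$. From now on $b$, $\lambda$ and $L$ are constants.

*Step 1: a path of small slope.* We construct a smooth path $\gamma$ from $x$ to $y$ with a smooth orthonormal frame $E_1=\gamma'/|\gamma'|,E_2,\dots,E_d$ such that
$$2\,|\partial_{E_2}p|<\partial_{E_1}p\le b/L\qquad\text{along }\gamma. \tag{8}$$
Start from a smooth ascending path $\gamma_0$ from $x$ to $y$. Since $d\ge3$, there are smooth orthonormal fields $f_1,f_2$ along $\gamma_0$ with $|\langle f_i,\nabla p\rangle|\le\varepsilon$. Add $H(f_1\cos\omega\tau+f_2\sin\omega\tau)$ to the velocity $\gamma_0'(\tau)$, together with a constant vector that restores the endpoint. As $\omega\to\infty$, this vector tends to $0$ and the new path $\gamma$ converges uniformly to $\gamma_0$.

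Let $E_2$ be a smooth unit field in the span of $f_1,f_2$ that is orthogonal to $\gamma'$. Choose $H$ large, then $\varepsilon$ small, then $\omega$ large. We get $\partial_{E_1}p\asymp1/H$ and $\partial_{E_2}p=O(\varepsilon)$, which gives (8).

Parametrize $\gamma$ on $[0,T]$ with speed $p^{-1/d}$, and extend it slightly beyond its ends. Define
$$\Psi(z)=\gamma(hz_1)+\rho(\gamma(hz_1))\sum_{j\ge2}z_jE_j(hz_1)\qquad\text{for }|z_2|,\dots,|z_d|\le C\log^2n.$$
Then $\partial_j\Psi=\rho E_j+O(h^2\log^2n)$. So on sets of diameter $O(\log^2n)$, the map $\Psi$ is within $o(h)$ of a similarity of ratio $\rho$. Furthermore,
$$\partial_j(p\circ\Psi)=\rho\,\partial_{E_j}p+o(h), \tag{9}$$
with the right side evaluated at $\gamma(hz_1)$. Distant parts of this tube do not overlap, because $(p\circ\gamma)'\ge c$.

*Step 2: a curve of mixed points.* Let $F_n(z)$ be the count $N(\Psi(z),\rho(\Psi(z)))$, centered and divided by $\sqrt k$. Consider the sites $(i,j)\in\mathbb Z^2$ with $0\le i\le T/(hL)$ and $0\le j\le\lceil\log^2n\rceil$. Call a site *open* if $F_n(L(i,j)+\cdot)$ is good.

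Balls form a VC class. By the functional central limit theorem (van der Vaart and Wellner, 1996), these translates of $F_n$ converge in law to $W$ in the supremum norm on bounded sets, along any sequence of sites. If $W/2$ is good, then so is every function at distance less than $\lambda$ from $W$. Thus for large $n$ each site is open with probability at least $1-2\varepsilon_0$. Sites in the same residue class modulo $5$ depend on disjoint regions and are independent.

We now use the construction of Dirr et al. (2010). Call a site *reachable* if it can be reached from row $0$ by moves that go either one unit up into a closed site or diagonally down. A self-avoiding sequence of $l$ such moves contains at least $l/2$ upward moves, and hence at least $l/50$ independent closed sites. From a given start, such a sequence exists with probability at most $3^l(2\varepsilon_0)^{l/50}\le2^{-l}$. So w.o.p. the top row is not reachable.

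Let $(i,j_i)$ be the lowest unreachable site in column $i$. The upward moves show that it is open. The diagonal moves show that $|j_{i+1}-j_i|\le1$. The circuits of two consecutive sites have overlapping interiors, and neither can lie strictly inside the other, so they intersect. We obtain a curve $\Gamma\subset\mathbb R^2$ of mixed points for $F_n$. It consists of consecutive pieces $\Gamma_i$, where $\Gamma_i$ lies on the $i$-th circuit.

Put $\rho_i=\rho(\Psi(L(i,j_i)))$. By (8) and (9),
$$\rho_i-\rho_{i+1}\ge ch^2. \tag{10}$$

*Step 3: the schedule of radii.* We construct points $x_l$ and base points $\zeta_l$ on $\Gamma$ with $|x_l-\Psi(\zeta_l)|\le2b\,\rho(\Psi(\zeta_l))$. Let $\zeta_0$ be the start of $\Gamma$, and let $x_0=\Psi(\zeta_0)$. All later $x_l$ will be sample points.

If $\zeta_l$ belongs to the piece $\Gamma_i$, and $\nu$ earlier base points belong to the same piece, put $a_l=\rho_i-5\nu t$. Stop if the end of $\Psi(\Gamma)$ lies in $B(x_l,a_l)$. Otherwise let $\zeta_{l+1}$ be the last point of $\Gamma$ whose image lies in this ball. Its image lies on $S(x_l,a_l)$.

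By this rule the base points move forward and have mutual distance at least $1/2$. Hence $\nu=O(L^2)$ and the procedure terminates. By (4) and (10),
$$a_l=\rho_i-o(h^2),\qquad a_{l+1}\le a_l-5t. \tag{11}$$

*Step 4: finding $x_{l+1}$.* Use similarity coordinates that approximate $\Psi^{-1}$, in which $a_l=1$ and $\Psi(\zeta_{l+1})$ is the point $\zeta=\zeta_{l+1}$. The third coordinate of $x_l$ is then at most $2b+o(1)$ in absolute value. Take a unit vector $e$ orthogonal to both $\zeta-x_l$ and $e_3$. For $0\le u\le b^2$ and $0\le v\le b$,
$$|\zeta+ue+ve_3-x_l|^2=1+u^2+v^2-2v\langle x_l,e_3\rangle .$$
Radial projection onto $S(x_l,1)$ therefore moves the points of this rectangle by at most $3b^2$, and it is bi-Lipschitz on the rectangle. Project the $M$ segments that correspond to equally spaced values of $u$. The resulting arcs are separated as Lemma 5 requires. Each passes within $4b^2$ of both points $\zeta+v_\pm e_3$. Since $\zeta$ is mixed, $F_n$ takes a value above $\lambda$ and a value below $-\lambda$ on each arc.

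Return to the original coordinates, and let $z$ be a point on an arc. Replacing the radius $\rho(z)$ by $a_l=\rho(z)+O(h^2)$ changes the centered count by $o(\sqrt k)$, w.o.p. The point $\Psi^{-1}(z)$ differs from $L(i,j_i)$ by at most $3L$ in the first two coordinates and by at most $2b$ in the others. So (2), (8), (9), (11) and (4) give
$$|\mathbb EN(z,a_l)-k|\le Cbkh\le C_0b\sqrt k\le\lambda\sqrt k/4,$$
where the expectation treats $z$ and $a_l$ as fixed. Hence $N(\cdot,a_l)-k$ takes a value above $\lambda\sqrt k/2$ and a value below $-\lambda\sqrt k/2$ on every arc.

The family of arcs is described by a bounded number of real parameters. W.o.p. Lemma 5 holds for all rounded families simultaneously. Applying it to the rounded version of our family gives a sample point $x_{l+1}$ with
$$a_l-2t<r(x_{l+1})<|x_{l+1}-x_l|\le a_l+3t .$$
Its distance from $\Psi(\zeta_{l+1})$ is at most $(b+4b^2+o(1))a_l$, as Step 3 requires.

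For $l\ge1$, (11) gives $r(x_l)>a_{l-1}-2t\ge a_l+3t$. Therefore $(x_l,x_{l+1})$ is a one-way edge. The path $x_1,x_2,\dots$ starts within $Ch\log^2n$ of $x$ and ends within $Ch\log^2n$ of $y$. ∎

## 6 What the graph forces

Put
$$\alpha_1=\frac23,\qquad\alpha_d=\frac4{3d+4}\quad(d\ge2).$$
Call $p$ *unimodal* if $\mathcal X^\circ$ and the level sets of $p$ in $\mathcal X^\circ$ are connected, and $\nabla p\ne0$ in $\mathcal X^\circ$ except possibly at a unique maximizer. For $d\ge2$, a Gaussian truncated to one of its superlevel sets is an example.

**Theorem 8 (Admissible densities)**

*(a) If $\alpha<\alpha_d$, then every continuous $q:\mathcal X\to(0,\infty)$ is admissible. The explanations can be chosen to be metrics.*

*(b) Let $d\ne2$ and $\alpha>\alpha_d$, or let $d=2$ and $\alpha>1/2$. Then every admissible $q$ is nondecreasing along every ascending path of $p$. If $p$ is unimodal, the admissible functions are exactly the functions $\varphi\circ p$ with $\varphi$ continuous, positive and nondecreasing.*

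*Proof.* (a) For a vertex $x$ define
$$\sigma(x)=r(x)+\max\{q(y)^{-1/d}:\ y=x\text{ or a one-way path leads from }x\text{ to }y\}.$$
This function strictly decreases along one-way edges. One-way paths are short by Proposition 2 and Theorem 4, so $\sigma-q^{-1/d}\to0$ uniformly.

Give a one-way edge $(x,y)$ the length $h\sigma(x)$, and give a reciprocated edge the length $h\min\{\sigma(x),\sigma(y)\}$. Let $\delta_n$ be the shortest path distance in the resulting undirected graph, truncated at $1$. This is a metric.

Every edge incident to $x$ or to a neighbor of $x$ has length $(1+o(1))h\sigma(x)$. So every path of two or more edges from $x$ has length at least $(2-o(1))h\sigma(x)$. Consequently $\delta_n$ equals the edge length on adjacent pairs, and $\delta_n(x,z)>h\sigma(x)$ if $z$ is not adjacent to $x$.

If $y\in\mathrm{Out}(x)$, then $\delta_n(x,y)\le h\sigma(x)$. If $z$ is adjacent to $x$ but not in $\mathrm{Out}(x)$, then $(z,x)$ is one-way and $\delta_n(x,z)=h\sigma(z)>h\sigma(x)$. Thus $\delta_n$ explains $G_n$. Finally $r_{\delta_n}=(1+o(1))hq^{-1/d}$ uniformly, which means $\hat p_{\delta_n}-q\to0$.

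(b) If an ascending path leads from $x$ to $y$, then $x$ is linked to $y$ by Proposition 1 or Theorem 7. Passing to the limit in (1) gives $q(x)\le q(y)$.

Near an interior point with $\nabla p\ne0$, the function $p$ is one coordinate of a $C^1$ chart. Straight segments in the chart along which this coordinate increases are ascending paths. By continuity, $q$ is locally a nondecreasing function of $p$. If $p$ is unimodal, connectedness joins these local functions into a single $\varphi$. The identity $q=\varphi\circ p$ extends to the maximizer and the boundary by continuity.

Conversely, extend $\varphi$ by constants to $(0,\infty)$. The function $\psi_n(s)=\varphi(s^{-d})^{-1/d}+s/n$ is strictly increasing. Hence $\delta_n(x,y)=h\,\psi_n(|x-y|/h)$ explains $G_n$. By (3), $\hat p_{\delta_n}=\psi_n(r/h)^{-d}$ converges to $\varphi\circ p$ uniformly on compact subsets of $\mathcal X^\circ$. ∎

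## 7 Extension: comparing densities by graph search

The theorems give a test that takes $O(nk)$ time and does not use the dimension. Fix $x,y\in\mathcal X^\circ$, each represented by its nearest vertex. Let $U_x$ and $U_y$ be the sets of vertices within $\log^3n$ edges of these representatives. Report "$y$ is denser than $x$" if a one-way path leads from $U_x$ to $U_y$.

**Corollary 9 (A consistent comparison)** *If $p(y)<p(x)$, then almost surely the report is made for only finitely many $n$. Under the assumptions of Theorem 8(b), if an ascending path leads from $x$ to $y$, then almost surely it is made for all large $n$.*

*Proof.* The sets $U_x$ and $U_y$ shrink to $x$ and $y$. If $p(y)<p(x)$, then by (3) all radii in $U_y$ eventually exceed all radii in $U_x$, which rules out a one-way path.

For the second claim, w.o.p. vertices at distance at most $ch$ are adjacent, and every ball of radius $ch/10$ near $x$ or $y$ contains a vertex. So $U_x$ and $U_y$ contain all vertices within $Ch\log^2n$ of $x$ and $y$, respectively. The claim follows because $x$ is linked to $y$. ∎

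For a truncated Gaussian as above, any two interior points of different density, other than the mode, are joined by an ascending spiral. In $\mathbb R^3$ the test orders each such pair correctly once $\alpha>4/13$. The guarantees cited in the introduction need $k\gg n^{2/5}$.

## 8 Conclusions

For $d\ge3$, an unweighted kNN graph starts to constrain the limiting density under all symmetric dissimilarities at $k=n^{4/(3d+4)}$. Between this threshold and $n^{2/(d+2)}$, the radii of adjacent vertices differ mostly through noise, yet chains of exact comparisons still carry the order of the density across the support. Below the threshold, even the reversed order is explained by a metric. This negative result does not apply to a method that knows the dissimilarity to be Euclidean. It shows that some knowledge beyond the metric axioms is necessary.

We have not settled the planar case for $2/5\le\alpha\le1/2$. Our construction uses a third dimension twice, for the sign changes in Lemma 6 and for the parallel arcs in Lemma 5. We have also not determined what happens at the critical exponents themselves.
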